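# On Repairing the Restricted Isometry Property by Row Operations: A Measurement Threshold for Correlated Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing a measurement matrix $A$ by $GA$, with $G$ nonsingular, leaves its null space unchanged. Zhang observed that such a replacement can ruin the restricted isometry property (RIP). We ask how far it can improve it.

Let $A$ have $m<n$ independent $\mathcal N(0,\Sigma)$ rows in $\mathbb R^n$. Let $\mu$ be the least value of $\|B-I\|_F^2$ over positive semidefinite $B$ such that $B\Sigma^{1/2}$ has condition number at most $\kappa$ on $k$-sparse vectors. For every $\Sigma\succ0$ we show that, with high probability, no $G$ gives $GA$ that condition number when $m\le(1-\varepsilon)\mu$ and $\mu$ is large. When $m\ge(1+\varepsilon)\mu$, we construct a $G$ that attains $(1+\varepsilon)\kappa$, provided the minimizer satisfies $\max(1,\|B\|)^2k\log(en/k)=o(m)$. We evaluate the threshold for block-diagonal and stationary covariances. For example, if $\Sigma_{ij}=\phi^{|i-j|}$ with any fixed $|\phi|<1$, and $k=o(n)$, then a sampling ratio of $1-8/\pi^2\approx0.19$ suffices for row operations to drive the RIP constant to zero.

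**Key words.** Compressive sensing, restricted isometry property, preconditioning, null space, correlated Gaussian matrices, phase transition.

## 1 Introduction

### 1.1 Can a Bad RIP Be Repaired?

For a matrix $F$ with $n$ columns, define the restricted condition number

$$\kappa_k(F)=\frac{\max_x\|Fx\|}{\min_x\|Fx\|},$$

where $x$ ranges over unit vectors with at most $k$ nonzeros. We set $\kappa_k(F)=\infty$ if the denominator vanishes. After optimal scaling, the RIP constant of Candès and Tao [3] is $\delta_k=(\kappa_k^2-1)/(\kappa_k^2+1)$.

Zhang [20, Sections 1.3 and 4.3] points out that this quantity is not an invariant of the decoding problem. The systems $Ax=b$ and $GAx=Gb$ are equivalent, yet $G$ can make $\kappa_k(GA)$ as large as one likes. He therefore builds the theory of $\ell_1$-minimization on the null space alone. His observation also suggests an invariant form of RIP:

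$$\kappa_k^*(A)=\inf\{\kappa_k(GA):G\in\mathbb R^{m\times m}\text{ nonsingular}\}.\tag{1}$$

For $A$ of rank $m$, this number depends only on the null space. It is the best conditioning available to an RIP-based argument.

For a standard normal matrix with $m\gg k\log(en/k)$ there is nothing to repair. The first real case is

$$A=\Gamma\Sigma^{1/2},\qquad\Gamma\in\mathbb R^{m\times n}\text{ standard normal},\quad\Sigma\succ0.\tag{2}$$

In the same regime $\kappa_k(A)$ is close to $\kappa_k(\Sigma^{1/2})$, so additional measurements do not improve it. With $m=n$, however, $G=A^{-1}$ gives an exact isometry. How many measurements are needed before row operations can undo a prescribed amount of correlation among the columns?

### 1.2 Existing Results

Correlated Gaussian matrices can recover sparse signals without satisfying RIP; see Raskutti, Wainwright and Yu [16] and Cahill and Mixon [2]. Dirksen, Lecué and Rauhut [6] treat similar gaps for other ensembles. These results concern the matrix as given. Cahill, Chen and Wang [1] take row operations into account. They construct a matrix with the null space property that has no row-equivalent matrix with a prescribed small RIP constant, and they ask for a description of the null spaces that do have one.

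Particular choices of $G$ have also been studied. A $G$ of large stable rank that is independent of $\Gamma$ preserves near-isometry on sparse vectors (Kasiviswanathan and Rudelson [11]), but it cannot remove $\Sigma$. Orthonormalizing the rows underlies the weighted norm in [20] and the Puffer transformation of Jia and Rohe [10]. The preconditioners of Kelner, Koehler, Meka and Rohatgi [12] act on the columns and change the null space. Whether $\kappa_1^*(\Gamma)$ equals exactly 1 is the ellipsoid fitting problem [4, 14], which concerns a finer scale than ours. To our knowledge, the asymptotic value of (1) has not previously been determined for a correlated model in which it exceeds 1.

Two of our tools have close antecedents. Montanari and Zhou [15] use Gordon's inequality to confine the empirical laws of data-dependent Gaussian projections to a Wasserstein ball. Our Lemma 2 is a non-asymptotic analogue for second-moment matrices. The leave-one-out calculation in Lemma 3 follows the method of Silverstein and Bai [17], and related formulas for sketched resolvents appear in [5, 13].

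### 1.3 Contributions of this Paper

The answer is governed by the deterministic quantity

$$\mu_k(\Sigma,\kappa)=\min\{\|B-I\|_F^2:\ B\succeq0,\ \kappa_k(B\Sigma^{1/2})\le\kappa\},\qquad\kappa\ge1.\tag{3}$$

This is a convex program in $B^2$. The minimum is attained: the feasible set becomes closed on adding $B=0$, and small multiples of $\Sigma^{-1/2}$ are feasible and cost less than $B=0$.

One case is easy to see. If $B$ is an orthogonal projection with an $r$-dimensional kernel, we can imitate it by discarding the $r$ linear combinations of measurements affected by that kernel. The cost is $r=\|B-I\|_F^2$ measurements. We show that the same cost applies to partial attenuation and to amplification.

1. For every $\Sigma\succ0$ and $k$, at least $(1-o(1))\mu_k(\Sigma,\kappa)$ measurements are necessary as $\mu_k\to\infty$, however $G$ depends on $A$ (Theorem 3).
2. About this many suffice, up to a factor $1+\varepsilon$ in $\kappa$, when $\max(1,\|B\|)^2k\log(en/k)$ is small compared with $m$ (Theorem 5). Some restriction on $\|B\|$ is unavoidable.
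3. We evaluate (3) when $\Sigma$ has sparse eigenvectors. For stationary rows with a continuous positive spectral density, we find the limit of $\kappa_k^*(A)$ when $m$ is proportional to $n$ and $1\ll k\ll n$ (Theorem 6).

### 1.4 Notation and Organization

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The ratio of the largest to the $m$-th singular value of $A$ is $\operatorname{cond}(A)$. For an index set $J$, $\Gamma_J$ is the corresponding column submatrix. If $B$ is diagonal, $B_J$ is its principal submatrix. Throughout, $m<n$, $1\le k\le n$, and $A$ is given by (2).

Only $G^TG$ matters in (1). By continuity, the infimum is unchanged if we allow every matrix $G$ with $m$ columns.

Section 2 proves an inequality used in both directions. Sections 3 and 4 treat impossibility and attainability, and Section 5 computes thresholds.

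## 2 A Nearly Positive Matrix

### 2.1 Preliminaries

We use three standard facts [7, 19], in which $h$ is a standard normal vector.

**(F1)** If $F$ is $L$-Lipschitz, then $\operatorname{Var}F(h)\le L^2$ and $\mathbf P(|F(h)-\mathbf EF(h)|>tL)\le2e^{-t^2/2}$.

**(F2)** For symmetric $D$, $\mathbf P(|h^TDh-\operatorname{tr}D|>s)\le2\exp(-c\min\{s^2/\|D\|_F^2,\ s/\|D\|\})$.

**(F3)** $\mathbf E\|\Gamma Q\|\le\sqrt m\|Q\|+\|Q\|_F$. For $r\le m$, the least singular value of an $m\times r$ standard normal matrix has mean at least $\sqrt m-\sqrt r$.

We also need two classical theorems. The second is the Gaussian transportation inequality applied to a conditional law.

**Theorem 1** (Gordon [7]). *Let $X_{ij}$ and $Y_{ij}$ be finite centered Gaussian families with $\mathbf EX_{ij}X_{i'j'}\ge\mathbf EY_{ij}Y_{i'j'}$, where equality holds whenever $i=i'$. For any reals $a_{ij}$, the variable $\min_i\max_j(X_{ij}-a_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}-a_{ij})$.*

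**Theorem 2** (Talagrand [18]). *Suppose $\mathbf P(\Gamma\in\mathcal E)\ge e^{-t^2/2}$. A matrix $\tilde\Gamma$ with the law of $\Gamma$ conditioned on $\mathcal E$ can be coupled with a standard normal matrix $\Gamma'$ so that $\mathbf E\|\tilde\Gamma-\Gamma'\|_F^2\le t^2$.*

### 2.2 Two Lemmas

For $B\succ0$, define

$$K_B=\big(m-\operatorname{tr}(I-B)\big)I_m+\Gamma(B^{-1}-I)\Gamma^T.\tag{4}$$

Although $B^{-1}-I$ may be indefinite, $K_B$ is positive semidefinite up to a small fluctuation.

**Lemma 1.** *Let $g\in\mathbb R^m$ and $h\in\mathbb R^n$ be independent standard normal vectors, and put*

$$Z=h^T(I-B)h-\operatorname{tr}(I-B)+m-\|g\|^2.$$

*Then $\mathbf P(\lambda_{\min}(K_B)\le s)\le2\,\mathbf P(Z\le s)$ for every real $s$.*

*Proof.* We begin with the argument of Gordon's escape theorem [8]. Let $\mathcal C\subset\mathbb R^n$ be compact. Use the indices $i=(y,u)\in S^{m-1}\times\mathcal C$ and $j=z\in S^{n-1}$, and set

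$$X_{ij}=y^T\Gamma z+\gamma,\qquad Y_{ij}=g^Ty+h^Tz,\qquad a_{ij}=u^Tz,$$

where $\gamma$ is an independent standard normal scalar. The covariances differ by $(1-y^Ty')(1-z^Tz')$, which is nonnegative and vanishes if $i=i'$. Applying Theorem 1 on finer and finer nets shows that $\min_y\operatorname{dist}(\Gamma^Ty,\mathcal C)+\gamma$ stochastically dominates $\operatorname{dist}(h,\mathcal C)-\|g\|$. Since $\mathbf P(\gamma\le0)=1/2$,

$$\mathbf P(\Gamma^Ty\in\mathcal C\text{ for some unit }y)\le2\,\mathbf P(\operatorname{dist}(h,\mathcal C)\le\|g\|).$$

This extends to closed sets by exhaustion. Take

$$\mathcal C=\{u:\ m-\operatorname{tr}(I-B)+u^T(B^{-1}-I)u\le s\}.$$

Expanding $\|B^{-1/2}u-B^{1/2}h\|^2\ge0$ gives

$$u^T(B^{-1}-I)u+\|u-h\|^2\ge h^T(I-B)h.$$

Hence $\operatorname{dist}(h,\mathcal C)\le\|g\|$ implies $Z\le s$. ∎

**Lemma 2.** *Let $y$ be a random unit vector in $\mathbb R^m$ that may depend on $\Gamma$ in any way. Then $B=(\mathbf E\,\Gamma^Tyy^T\Gamma)^{1/2}$ satisfies $\|B-I\|_F\le\sqrt m+2$.*

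*Proof.* Put $D=\|B-I\|_F$ and suppose first that $B\succ0$. Then

$$\mathbf E\,y^TK_By=m-\operatorname{tr}(I-B)+\operatorname{tr}\big((B^{-1}-I)B^2\big)=m-D^2.$$

The variable $Z$ has mean zero and variance $2D^2+2m$. Integrating Lemma 1 over $s<0$ gives $\mathbf E\lambda_{\min}(K_B)\ge-\mathbf E|Z|$. Therefore

$$D^2-m\le\sqrt{2D^2+2m}.$$

For singular $B$, the same inequality follows by using $K_{B+\theta I}$ and letting $\theta\downarrow0$. If $D\ge\sqrt m$, the right side is at most $2D$, and so $D-\sqrt m\le2$. ∎

## 3 Impossibility

### 3.1 A Necessary Condition

**Theorem 3.** *Let $\Sigma\succ0$, $\kappa\ge1$, $t\ge0$ and $1\le L\le\infty$. Suppose that*

$$\mathbf P\big(\kappa_k^*(A)\le\kappa,\ \operatorname{cond}(A)\le L\big)\ge e^{-t^2/2}.$$

*Then there is a deterministic $B\succeq0$ with*

$$\kappa_k(B\Sigma^{1/2})\le\kappa,\qquad\|B-I\|_F\le\sqrt m+t+2,\qquad\|B\|\le\frac{\kappa L(\sqrt m+t)}{\sqrt k}.\tag{5}$$

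*In particular,*

$$\mathbf P(\kappa_k^*(A)\le\kappa)\le\exp\Big(-\tfrac12\big(\sqrt{\mu_k(\Sigma,\kappa)}-\sqrt m-2\big)_+^2\Big).\tag{6}$$

**Remark 1.** The matrix $G^TG$ has about $m^2/2$ free parameters, which is too many for a direct union bound. The proof instead averages the successful preconditioners over $\Gamma$.

### 3.2 Proof of Theorem 3

Let $\mathcal E$ be the event in the hypothesis, intersected with the almost sure event that $A$ has rank $m$. On $\mathcal E$, compactness gives a limit $M\succeq0$ of matrices $G^TG/\|G\|_F^2$, and a number $\theta\ge0$, such that $\operatorname{tr}M=1$ and

$$\theta\le x^TA^TMAx\le\kappa^2\theta\quad\text{for all $k$-sparse unit }x.\tag{7}$$

Since $A^TMA\ne0$, we have $\theta>0$. Choose $M$ and $\theta$ measurably, and define

$$B^2=\mathbf E[\Gamma^TM\Gamma\mid\mathcal E].$$

Averaging (7) proves the first inequality in (5).

Take $(\tilde\Gamma,\Gamma')$ from Theorem 2. Given this pair, draw $y$ from an orthonormal eigenbasis of $M(\tilde\Gamma)$, with probabilities equal to the eigenvalues. Put $u=\tilde\Gamma^Ty$ and $u'=\Gamma'^Ty$. Then $\mathbf Euu^T=B^2$ and $\mathbf E\|u-u'\|^2\le t^2$.

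Let $B'=(\mathbf Eu'u'^T)^{1/2}$. The eigenvalues of $B$ and $B'$ are the singular values of the maps $v\mapsto u^Tv$ and $v\mapsto u'^Tv$ from $\mathbb R^n$ to $L^2$. These maps are within $t$ of each other in Hilbert–Schmidt norm. By Mirsky's inequality, their ordered lists of singular values are within $t$ in Euclidean norm. Lemma 2 now gives

$$\|B-I\|_F\le\|B'-I\|_F+t\le\sqrt m+2+t.$$

For the last bound in (5), let $w$ be a top unit eigenvector of $M$. Keep the $k$ entries of $A^Tw$ of largest magnitude, and normalize to obtain $x$. Then

$$x^TA^TMAx\ge\|M\|(w^TAx)^2\ge\|M\|\,\frac kn\,\lambda_{\min}(AA^T).\tag{8}$$

Averaging (7) over the coordinate vectors gives $\theta\le\operatorname{tr}(MAA^T)/n\le\|A\|^2/n$. Thus $\|M\|\le\kappa^2L^2/k$ on $\mathcal E$, and for every unit $v$,

$$\|Bv\|^2\le\frac{\kappa^2L^2}{k}\,\mathbf E\|\tilde\Gamma v\|^2\le\frac{\kappa^2L^2}{k}(\sqrt m+t)^2.$$

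Finally, (6) follows by taking $L=\infty$ and choosing $t$ so that the hypothesis holds with equality. ∎

## 4 Attainability

### 4.1 Two Attainability Results

The first result says that row operations can make $\Gamma$ imitate a prescribed matrix $B$.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $n\le e^{cm}$ and $T\ge1$, and suppose that*

$$B\succeq0,\qquad\|B-I\|_F^2\le(1-\varepsilon)m,\qquad\|B\|\le T.\tag{9}$$

*Then there is a matrix $G=G(\Gamma,B)$ with $m$ columns such that, for every fixed $x\in\mathbb R^n$,*

$$\mathbf P\Big(\big|\|G\Gamma x\|-\|Bx\|\big|>\varepsilon\|Bx\|\Big)\le Ce^{-cm/T^2}.$$

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. If $T\ge1$, $B$ satisfies (9), and*

$$T^2k\log(en/k)\le cm,\tag{10}$$

*then for every $\Sigma\succ0$, with probability at least $1-Ce^{-cm/T^2}$,*

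$$\kappa_k^*(A)\le(1+\varepsilon)\,\kappa_k(B\Sigma^{1/2}).$$

Both proofs are in Subsection 4.3. Combining Theorem 5 with (6) gives the threshold.

**Corollary 1.** *Fix $\kappa\ge1$ and $\varepsilon\in(0,1)$. Consider a sequence of problems in which $\mu=\mu_k(\Sigma,\kappa)$ has a minimizer $B$ with $\max(1,\|B\|)^2k\log(en/k)=o(\mu)$.*

- *If $m\le(1-\varepsilon)\mu$, then $\mathbf P(\kappa_k^*(A)\le\kappa)\to0$.*
- *If $m\ge(1+\varepsilon)\mu$, then $\mathbf P(\kappa_k^*(A)\le(1+\varepsilon)\kappa)\to1$.*

### 4.2 Why a Norm Restriction Is Needed

Condition (10) limits $\|B\|$ to order $\sqrt{m/(k\log(en/k))}$. When $\kappa$ and $\operatorname{cond}(A)$ are bounded, (5) shows that a feasible $B$ of norm $O(\sqrt{m/k})$ is necessary. The necessary and sufficient conditions thus agree to leading order in the Frobenius norm, and differ by a factor of order $\sqrt{\log(en/k)}$ in the operator norm.

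The Frobenius condition alone does not suffice. Let $n\ge4m$ with $m$ large, and take $\Sigma=\operatorname{diag}(4/m,1,\dots,1)$. The choice $B=\Sigma^{-1/2}$ shows that $\mu_k(\Sigma,1)\le m/4$. With high probability, however, $\|Ae_1\|^2\le5$ and $\lambda_{\min}(AA^T)\ge n/5$. For every $M\succeq0$, comparing $e_1^TA^TMAe_1\le5\|M\|$ with (8) then gives $\kappa_k^*(A)\ge\sqrt k/5$.

### 4.3 Proofs of Attainability Results

By rotation invariance, we may assume in Theorem 4 that $B=\operatorname{diag}(b_1,\dots,b_n)$. When $B$ is well conditioned, the preconditioner is the inverse of (4) after a scalar shift.

**Lemma 3.** *Fix $\eta\in(0,1)$ and $T_0\ge1$. There are $c,C>0$, depending only on these, with the following property. Suppose that $m\ge C$, $n\le e^{cm}$, all $b_i\in[1/T_0,T_0]$, and*

$$d:=m-\|B-I\|_F^2\ge\eta m.$$

*Then there are a number $\rho>0$ with $\rho^{-2}\ge d-\eta m$ and a matrix $0\prec R\preceq(C/m)I$ that is a function of $\Gamma(B^{-1}-I)\Gamma^T$. For each fixed $x$, with probability at least $1-Ce^{-cm}$, they satisfy*

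$$|\operatorname{tr}R-1|\le\eta,\qquad\big|\|R\Gamma x\|-\rho\|Bx\|\big|\le\eta\rho\|Bx\|.\tag{11}$$

*Proof.* Let $g_i$ be the columns of $\Gamma$. Put $q_i=1/b_i-1$ and $Q=\operatorname{diag}(q_i)$, and define

$$W=\sum_iq_ig_ig_i^T,\qquad W_i=W-q_ig_ig_i^T,\qquad\lambda_0=m-\sum_i(1-b_i).$$

We have

$$|q_i|\le T_0,\qquad\sum_iq_i^2\le T_0^2m,\qquad\lambda_0+\sum_iq_ib_i^2=d.\tag{12}$$

*Step 1: a spectral gap.* Let $\theta=\eta/(2T_0)$ and $B'=(I+Q/(1-\theta))^{-1}$. Then $B'\succ0$ and $1-b_i'=(1-b_i)/(1-\theta b_i)$. Direct substitution gives

$$\lambda_0I+W=(1-\theta)K_{B'}+\theta\Big(m-\sum_i\frac{(1-b_i)^2}{1-\theta b_i}\Big)I.$$

Since $\theta b_i\le\eta/2$, the last term is at least $(\theta\eta m/2)I$. Put $\zeta=\theta\eta/16$. We have $\|I-B'\|_F^2\le4m$ and $\|I-B'\|\le2T_0$. Lemma 1 and (F2) therefore give $\lambda_0I+W\succeq6\zeta mI$, except with probability exponentially small in $m$.

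The same argument applies with $b_i$ replaced by 1, which changes $\lambda_0$ by at most $T_0$. Let $\mathcal G$ be the set of $\Gamma$ for which, for all $i$,

$$\lambda_0I+W\succeq2\zeta mI,\quad\lambda_0I+W_i\succeq2\zeta mI,\quad\|g_i\|^2\le4m,\quad\|\Gamma Q\|\le3T_0\sqrt m.$$

Using also (F1) and (F3), we get $\mathbf P(\mathcal G^c)\le Cne^{-c'm}$, with $c'=c'(\eta,T_0)>0$.

For $\lambda\in[\lambda_0-\zeta m,\lambda_0+2m]$ and $\chi(s)=1/\max(s,\zeta m)$, define

$$R=\chi(\lambda I+W),\qquad R_i=\chi(\lambda I+W_i),\qquad X_i=g_i^TR_ig_i.$$

These matrices always have norm at most $1/(\zeta m)$, and on $\mathcal G$ they are true inverses. Choose $c$ much smaller than $c'$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $O(e^{-cm})$ to each expectation below, even after multiplication by $\lambda$ or summation over $i$. We omit these terms.

On $\mathcal G$, the Sherman–Morrison formula gives

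$$Rg_i=\frac{R_ig_i}{1+q_iX_i},\qquad\frac1{1+q_iX_i}=1-q_ig_i^TRg_i.\tag{13}$$

The number $1+q_iX_i$ is a ratio of positive determinants. Both it and its reciprocal are bounded, so it lies in $[1/C,C]$. Moreover $R-R_i=-q_iRg_ig_i^TR_i$ has rank at most one. Hence on $\mathcal G$,

$$|\operatorname{tr}R-\operatorname{tr}R_i|\le\frac{C|q_i|}m,\qquad|\operatorname{tr}R^2-\operatorname{tr}R_i^2|\le\frac{C|q_i|}{m^2}.\tag{14}$$

*Step 2: the choice of $\lambda$.* On $\mathcal G$, take the trace of $(\lambda I+W)R=I$. Bounding the concave function $s/(1+s)$ by its tangent at $q_i$ gives

$$m=\lambda\operatorname{tr}R+\sum_i\frac{q_iX_i}{1+q_iX_i}\le\lambda\operatorname{tr}R+\sum_i\big[(1-b_i)+q_ib_i^2(X_i-1)\big].$$

By independence, $\mathbf EX_i=\mathbf E\operatorname{tr}R_i$. Taking expectations at $\lambda=\lambda_0-\zeta m$ and using (12) and (14), we obtain

$$0\le(\mathbf E\operatorname{tr}R-1)(d-\zeta m)-\zeta m+O(1).$$

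Thus $\mathbf E\operatorname{tr}R>1$ at this endpoint when $m$ is large. At $\lambda=\lambda_0+2m$ we have $\operatorname{tr}R\le1/2$ on $\mathcal G$. By continuity, we can fix a deterministic $\lambda$ in between with $\mathbf E\operatorname{tr}R=1$. Define $\rho^2=\mathbf E\operatorname{tr}R^2$, so that $1/m\le\rho^2\le C/m$.

*Step 3: concentration.* For $\Gamma,\Gamma'\in\mathcal G$,

$$W-W'=\Gamma Q(\Gamma-\Gamma')^T+(\Gamma-\Gamma')Q\Gamma'^T.$$

The resolvent identity gives $\|R-R'\|\le Cm^{-3/2}\|\Gamma-\Gamma'\|_F$. Consequently $\operatorname{tr}R$ is $Cm^{-1/2}$-Lipschitz on $\mathcal G$. For a unit vector $x$, the same holds for $\sqrt m\|R\Gamma x\|$ on $\mathcal G\cap\{\|\Gamma x\|\le2\sqrt m\}$.

Extend each function to all matrices with the same Lipschitz constant. Each function and its extension have bounded fourth moments, and they agree outside an exponentially small event. By (F1), each of the two functions has variance $O(1/m)$. Each also deviates from its mean by any fixed amount with probability exponentially small in $m$.

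*Step 4: the mean.* Given $R_i$, the variable $X_i$ has mean $\operatorname{tr}R_i$ and variance $2\operatorname{tr}R_i^2$. Step 3 and (14) therefore give $\mathbf E(X_i-1)^2=O(1/m)$. By (13), on $\mathcal G$,

$$\|Rg_i\|^2=b_i^2\|R_ig_i\|^2+O\big(|q_i|\,|X_i-1|/m\big).$$

Taking expectations and using (14),

$$\mathbf E\|Rg_i\|^2=b_i^2\rho^2+O(|q_i|m^{-3/2}).\tag{15}$$

Changing the sign of one column does not change $R$, so $\mathbf E\langle Rg_i,Rg_j\rangle=0$ for $i\ne j$. It follows that

$$\mathbf E\|R\Gamma x\|^2=\rho^2\|Bx\|^2\big(1+O(m^{-1/2})\big).$$

Together with Step 3, this proves (11).

Finally, $\operatorname{tr}R=\lambda\operatorname{tr}R^2+\sum_iq_i\|Rg_i\|^2$ on $\mathcal G$. By (12) and (15),

$$1=\rho^2(\lambda-\lambda_0+d)+O(m^{-1/2}).$$

Hence $\rho^{-2}\ge d-\zeta m-O(\sqrt m)\ge d-\eta m$. ∎

**Proof of Theorem 4**

We treat large and small eigenvalues in turn. By enlarging $C$, we may assume that $m/T^2$ exceeds any given constant.

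*Case 1: $B\succeq\beta I$, with constants allowed to depend on $\beta>0$.* Put $\eta=\varepsilon/20$ and $J=\{i:b_i>1/\eta\}$. Obtain $B_0$ from $B$ by replacing its entries on $J$ by 1. Apply Lemma 3 to $B_0$ with $T_0=\max(1/\eta,1/\beta)$. If $J$ is empty, take $G=R/\rho$. Otherwise, note that $R$ is independent of $\Gamma_J$.

Since $\|B_J\|_F^2\le\sum_{i\in J}(b_i-1)^2+3\eta m$, Lemma 3 gives

$$\alpha^2:=\rho^{-2}-\|B_J\|_F^2\ge(\varepsilon-4\eta)m\ge\varepsilon m/2.$$

Define

$$G=\begin{bmatrix}B_J\Gamma_J^TR\\ \alpha R\end{bmatrix}.$$

Fix $x$, and write $x_J=\|x_J\|e$ with $e$ a unit vector. Put

$$g=\Gamma_Je,\qquad z=R\Gamma x,\qquad z'=R\Gamma_{J^c}x_{J^c}.$$

The matrix $\Gamma_J(I-ee^T)$ is independent of $(g,\Gamma_{J^c})$, and this pair determines $z$. We may therefore write $\Gamma_J^Tz=(g^Tz)e+\|z\|(I-ee^T)h$, where $h$ is standard normal and independent of the pair. Thus

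$$B_J\Gamma_J^Tz=B_Jx_J+\|z\|B_Jh+w,$$

where

$$w=(g^TRg-1)B_Jx_J+\big(g^Tz'-\|z\|e^Th\big)B_Je.$$

Let $t=\eta/(\rho T)$, so that $t\ge\eta\sqrt{\varepsilon m/2}/T\ge1$. Note that $\|B_0x\|\le\|Bx\|$. By Lemma 3, (F1) and (F2), the following all hold with probability at least $1-Ce^{-cm/T^2}$:

$$\big|\|z\|-\rho\|B_0x\|\big|\le\eta\rho\|Bx\|,\qquad\|z'\|\le2\rho\|Bx\|,$$

$$|g^TRg-1|\le2\eta,\qquad|g^Tz'|\le t\|z'\|,\qquad|e^Th|\le t,$$

$$\Big|\,\big\|B_Jx_J+\|z\|B_Jh\big\|-\big(\|B_Jx_J\|^2+\|z\|^2\|B_J\|_F^2\big)^{1/2}\Big|\le2tT\|z\|.$$

For the last line, the norm is $T\|z\|$-Lipschitz in $h$, so its mean is within $T\|z\|$ of its root mean square.

On this event $\|w\|\le6\eta\|Bx\|$ and $2tT\|z\|\le4\eta\|Bx\|$. Hence $\|G\Gamma x\|$ is within $10\eta\|Bx\|$ of $(\|B_Jx_J\|^2+\rho^{-2}\|z\|^2)^{1/2}$. That quantity is within $\eta\|Bx\|$ of

$$\big(\|B_Jx_J\|^2+\|B_0x\|^2\big)^{1/2}=\big(\|Bx\|^2+\|x_J\|^2\big)^{1/2}.$$

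Since $\|x_J\|\le\eta\|Bx\|$, the total error is at most $12\eta\|Bx\|\le\varepsilon\|Bx\|$.

*Case 2: general $B\succeq0$.* Now put $\eta=\varepsilon^2/52$. At most $4m$ of the $b_i$ are below $1/2$. So one of the intervals $[\eta^{j+1},\eta^j)$, $1\le j\le\lceil4/\eta^2\rceil$, contains at most $\eta^2m$ of them. For that $j$, set $\beta=\eta^j$, $S=\{i:b_i<\beta\}$ and $r=|S|$. Then

$$\|B_S\|_F^2\le5\eta^2\beta^2m,\qquad\|B_S-I\|_F^2\ge r-8\eta m.$$

With $m'=m-r$, it follows that

$$\|B_{S^c}-I\|_F^2\le m'-\varepsilon m/2\le(1-\varepsilon/2)m'.$$

In particular, $m'\ge\varepsilon m/2$.

Let the columns of $U$ form an orthonormal basis for the orthogonal complement of the range of $\Gamma_S$. Then $U^T\Gamma_{S^c}$ is standard normal with $m'$ rows. Case 1, applied to it with $B_{S^c}$ and $\varepsilon/2$, yields a matrix $G'$. The constants depend only on $\varepsilon$, because $\beta$ belongs to a finite set determined by $\varepsilon$. Writing $\Gamma_S^+$ for the pseudoinverse, define

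$$G=\begin{bmatrix}B_S\Gamma_S^+\\ G'U^T\end{bmatrix},\qquad\text{so that}\qquad G\Gamma x=\begin{bmatrix}B_Sx_S+w\\ G'U^T\Gamma_{S^c}x_{S^c}\end{bmatrix},$$

where now $w=B_S\Gamma_S^+\Gamma_{S^c}x_{S^c}$.

By (F3) and (F1), $\|\Gamma_S^+\|\le8/(\varepsilon\sqrt m)$ except with exponentially small probability. Conditioning on $\Gamma_S$ and using (F1) again, with a similar exception,

$$\|w\|\le\|\Gamma_S^+\|\big(\|B_S\|_F+\beta\eta\sqrt m\big)\|x_{S^c}\|\le\frac{26\eta}{\varepsilon}\,\beta\|x_{S^c}\|\le\frac\varepsilon2\|Bx\|.$$

The norm of the lower block differs from $\|B_{S^c}x_{S^c}\|$ by at most $\frac\varepsilon2\|Bx\|$, with the probability given by Case 1. This completes the proof. ∎

**Proof of Theorem 5**

Condition (10) implies $n\le e^{cm}$. Take $G$ from Theorem 4 with $\varepsilon/20$ in place of $\varepsilon$. We may assume $\kappa_k(B\Sigma^{1/2})<\infty$. Then $v\mapsto\|Bv\|$ is a Euclidean norm on each subspace $\Sigma^{1/2}\mathbb R^J$ with $|J|=k$.

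In each such subspace, choose a $1/4$-net of the unit sphere with at most $9^k$ points. There are at most $(9en/k)^k$ points in all. By (10) and a union bound, with the stated probability

$$\big|\|G\Gamma v\|^2-\|Bv\|^2\big|\le3\varepsilon/20$$

at every net point. The maximum modulus of a quadratic form on a sphere is at most twice its maximum on a $1/4$-net. Therefore

$$\kappa_k(GA)\le\Big(\frac{1+0.3\varepsilon}{1-0.3\varepsilon}\Big)^{1/2}\kappa_k(B\Sigma^{1/2})\le(1+\varepsilon)\kappa_k(B\Sigma^{1/2}).\qquad∎$$

## 5 Explicit Thresholds

### 5.1 Preliminaries

Let $\sigma_1^2,\dots,\sigma_n^2$ be the eigenvalues of $\Sigma$. Define the convex function

$$\psi_\kappa(s)=\operatorname{dist}(1,[s,\kappa s])^2=\max(s-1,\ 1-\kappa s,\ 0)^2,$$

and put

$$\nu(\Sigma,\kappa)=\min_{a>0}\sum_i\psi_\kappa(a/\sigma_i).$$

This is the least cost of clipping the spectrum of $\Sigma^{1/2}$ to an interval $[a,\kappa a]$.

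**Proposition 1.** *Always $\mu_k(\Sigma,\kappa)\le\nu(\Sigma,\kappa)$. Equality holds if $\Sigma$ has an orthonormal basis of $k$-sparse eigenvectors, in particular if it is block diagonal with blocks of size at most $k$.*

*Proof.* Let $u_i$ be orthonormal eigenvectors of $\Sigma$. Set $Bu_i=b_iu_i$, where $b_i$ is the point of $[a/\sigma_i,\kappa a/\sigma_i]$ nearest to 1. Then $B\Sigma^{1/2}$ has spectrum in $[a,\kappa a]$, which proves the inequality.

Now suppose the $u_i$ are $k$-sparse, and let $B$ be any feasible matrix in (3). For some $a>0$, all the numbers $\sigma_i\|Bu_i\|$ lie in $[a,\kappa a]$. Hence

$$\|B-I\|_F^2\ge\sum_i(\|Bu_i\|-1)^2\ge\sum_i\psi_\kappa(a/\sigma_i).\qquad∎$$

**Remark 2.** Changing the orthonormal sparsifying basis conjugates $\Sigma$. Thus $\nu$ is the largest value of $\mu_k$ over all such bases, and the eigenbasis attains it.

### 5.2 Results for Grouped and Stationary Correlations

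Suppose $r\le n/2$ of the $\sigma_i$ equal $\sigma>\kappa$ and the rest equal 1. On $[1,\sigma/\kappa]$, the function to be minimized is $(n-r)(a-1)^2+r(1-\kappa a/\sigma)^2$. Its stationary point lies in that interval and is at most 2. By convexity,

$$\nu(\Sigma,\kappa)=\frac{r(n-r)(\sigma-\kappa)^2}{(n-r)\sigma^2+r\kappa^2}\le r,\tag{16}$$

and the corresponding $B$ has norm at most 2.

The covariance $I+\mathbf 1\mathbf 1^T$, used in [2, 16] to separate recovery from RIP, has $r=1$. By Theorem 5, its failure of RIP can be repaired when $k\log(en/k)=o(m)$. With many correlated groups there is an abrupt transition.

**Corollary 2.** *Let $n=rl$, and let $\Sigma$ consist of $r$ diagonal blocks $I_l+\mathbf 1\mathbf 1^T$. Suppose $l\le k$, $l\to\infty$ and $k\log(en/k)=o(r)$. For fixed $\varepsilon\in(0,1)$, in probability,*

$$\kappa_k^*(A)\to\infty\ \text{ if }m\le(1-\varepsilon)r,\qquad\kappa_k^*(A)\to1\ \text{ if }m\ge(1+\varepsilon)r.$$

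*Proof.* Here $\sigma^2=l+1$. Proposition 1 and (16) give $\mu_k(\Sigma,\kappa)/r\to1$ for each fixed $\kappa\ge1$. Apply (6) for the first claim, and Theorem 5 with $T=2$ and $\kappa=1$ for the second. ∎

By [16], $\ell_1$-minimization already recovers all $k$-sparse signals in this model, with high probability, once $m\ge Ck\log n$. The transition in Corollary 2 can therefore lie far above the recovery threshold.

For stationary rows, write $\langle F\rangle=\frac1{2\pi}\int_0^{2\pi}F(\omega)\,d\omega$. Let $f$ be a fixed even, continuous, positive, $2\pi$-periodic function, and put

$$\Sigma_{jl}=\langle f(\omega)e^{i(j-l)\omega}\rangle,\qquad\nu_f(\kappa)=\min_{a>0}\big\langle\psi_\kappa(a/\sqrt f)\big\rangle.$$

**Theorem 6.** *For this $\Sigma$, suppose that $m/n\to\tau\in(0,1)$, $k\to\infty$ and $k/n\to0$. Then, in probability,*

$$\kappa_k^*(A)\to\min\{\kappa\ge1:\nu_f(\kappa)\le\tau\}.\tag{17}$$

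*The limit equals 1 if and only if*

$$\tau\ge1-\frac{\langle f^{-1/2}\rangle^2}{\langle f^{-1}\rangle}.\tag{18}$$

**Remark 3.** For $\Sigma_{jl}=\phi^{|j-l|}$ with $|\phi|<1$, the function $1/f$ is proportional to $1-s\cos\omega$, where $s=2\phi/(1+\phi^2)$. The mean $\langle\sqrt{1-s\cos\omega}\rangle$ is even and concave in $s$, and equals $2\sqrt2/\pi$ at $s=1$. The right side of (18) therefore increases with $|\phi|$ to

$$1-8/\pi^2=0.1894\ldots$$

At this sampling ratio, $\kappa_k^*(A)\to1$ for every fixed $\phi$. By monotonicity in $k$, this holds for all $k=o(n)$.

**Remark 4.** In Theorem 6 the clipping matrix $B$ is well conditioned, so Lemma 3 applies directly. With high probability, an asymptotically optimal preconditioner has the form

$$G=\big(\lambda I+A\Sigma^{-1/2}(B^{-1}-I)\Sigma^{-1/2}A^T\big)^{-1}.$$

By comparison, orthonormalizing the rows produces the Gram matrix $A^T(AA^T)^{-1}A$. Its deterministic equivalent is $\Sigma(\Sigma+sI)^{-1}$ for a scalar $s>0$ [5, 13], which compresses a nonconstant spectrum but does not flatten it.

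### 5.3 Proof of Theorem 6

We first show that $\mu_k(\Sigma,\kappa)/n\to\nu_f(\kappa)$ for each fixed $\kappa$.

The eigenvalues of $\Sigma$ lie in $[\min f,\max f]$. Szegő's theorem [9] states that $\frac1n\sum_iF(\sigma_i^2)\to\langle F(f)\rangle$ for continuous $F$. Use the clipping matrix of Proposition 1 with the value of $a$ that attains $\nu_f(\kappa)$. It has bounded norm and cost $(\nu_f(\kappa)+o(1))n$, which gives the upper bound.

For the lower bound, let $x_{j,\omega}\in\ell_2(\mathbb Z)$ have entries $k^{-1/2}e^{il\omega}$ for $j<l\le j+k$, and zeros elsewhere. For $0\le j\le n-k$, regard it as a vector in $\mathbb C^n$ and set

$$v_{j,\omega}=\frac{\Sigma^{1/2}x_{j,\omega}}{\sqrt{f(\omega)}},\qquad X=\sum_{j=0}^{n-k}\Big\langle\frac{x_{j,\omega}x_{j,\omega}^*}{f(\omega)}\Big\rangle.$$

Let $F_k$ be the Fejér kernel. Then $\|v_{j,\omega}\|^2=(F_k*f)(\omega)/f(\omega)$. By Fejér's theorem there are $\epsilon_k\to0$ such that, uniformly,

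$$\big|\|v_{j,\omega}\|-1\big|\le\epsilon_k,\qquad F_k*(1/f)\le(1+\epsilon_k)/f.$$

Extending the sum that defines $X$ to all $j\in\mathbb Z$ gives the convolution operator with symbol $F_k*(1/f)$. Thus $X\preceq(1+\epsilon_k)L_f^{-1}$, where $L_f$ is the convolution operator with symbol $f$. Equivalently, $\|X^{1/2}L_fX^{1/2}\|\le1+\epsilon_k$. Since $X$ is supported on $\{1,\dots,n\}$, we may replace $L_f$ here by $\Sigma$. It follows that

$$\sum_{j=0}^{n-k}\langle v_{j,\omega}v_{j,\omega}^*\rangle=\Sigma^{1/2}X\Sigma^{1/2}\preceq(1+\epsilon_k)I.$$

Let $B$ be feasible in (3). Its bounds on real sparse vectors extend to complex ones by separating real and imaginary parts. So for some $a>0$,

$$\|Bv_{j,\omega}\|\in\big[a/\sqrt{f(\omega)},\ \kappa a/\sqrt{f(\omega)}\big].$$

Using the triangle inequality in $\mathbb C^n$ and then in $L^2(d\omega)$,

$$(1+\epsilon_k)\|B-I\|_F^2\ge\sum_{j=0}^{n-k}\big\langle(\|Bv_{j,\omega}\|-\|v_{j,\omega}\|)^2\big\rangle\ge(n-k+1)\big(\sqrt{\nu_f(\kappa)}-\epsilon_k\big)_+^2.$$

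This proves $\mu_k(\Sigma,\kappa)/n\to\nu_f(\kappa)$.

The function $\nu_f$ is continuous and vanishes for large $\kappa$. It is strictly decreasing where it is positive, because enlarging $[a,\kappa a]$ at both ends lowers the integrand wherever that is nonzero. Let $\kappa_0$ be the right side of (17).

If $1\le\kappa<\kappa_0$, then $\nu_f(\kappa)>\tau$, and (6) gives $\mathbf P(\kappa_k^*(A)\le\kappa)\to0$. If $\kappa>\kappa_0$, then $\nu_f(\kappa)<\tau$. Theorem 5 then applies to the clipping matrix for every small $\varepsilon$, since $k\log(en/k)=o(m)$. This proves (17).

Finally, $\nu_f(1)=\min_a\langle(a/\sqrt f-1)^2\rangle$, which is the right side of (18). ∎

## 6 Conclusions

Under the norm restriction (10), row operations on $m$ Gaussian measurements can imitate any positive semidefinite deformation of the identity whose Frobenius size is slightly below $\sqrt m$. They cannot achieve a restricted condition number that requires a deformation appreciably above that size. This determines the best RIP of the null space in the grouped and stationary models of Section 5.

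The construction uses knowledge of $\Sigma$, and the proofs use Gaussian rows. We have not determined the exact threshold when $m$ is only a constant multiple of $k\log(en/k)$, or when every near-optimal $B$ violates (10).
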